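# A Short Proof of the Universal Rate of Random-Sweep Gibbs Sampling on Dual Normal Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodabandeh and Molkaraie showed that the random-sweep Gibbs sampler for the dual of a homogeneous thin-membrane model has the same convergence rate on all graphs with a given number of edges and at least one cycle. Their derivation quotes Amit's formula for the Gaussian sampler, which contains nearly all of the difficulty. We prove the result, and Amit's formula with it, from first principles. The main step is to evaluate the leading part of a polynomial eigenfunction at its maximum on an ellipsoid. The same step clarifies the effective rate that they express through the algebraic connectivity. That rate is exact for linear statistics of the dual vertex variables, but it can fail for quadratic ones, and we give the corrected statement for all statistics.

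## I. Introduction

This paper concerns the exact convergence rate of Gibbs sampling for a Gaussian model on a finite, simple, connected graph $G=(\mathcal V,\mathcal E)$ with at least one cycle. The model has a vertex variance $s^2$ and an edge variance $\sigma^2$. Khodabandeh and Molkaraie [1] run the sampler on its dual normal factor graph. Their main result [1, Prop. 4] is that the rate per sweep equals
$$
r_{\rm d}=\Big(1-\frac{\sigma^2}{\sigma^2+2s^2}\,\frac1{|\mathcal E|}\Big)^{|\mathcal E|}\tag{1}
$$
whatever the topology of $G$.

It is easy to find a linear statistic that converges at this rate. The work lies in showing that no statistic is slower. For this, [1] quotes a formula of Amit [2], in the form of [3, Theorem 2]. Amit's calculation uses the Hermite expansion of the Gaussian $L^2$ space. The bound also follows by linearizing an entropy inequality, obtained either from triangular transport maps [4, Cor. 3.7] or from Brascamp–Lieb inequalities (see [5, Remark 4]).

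Two shorter arguments are known, but neither gives (1). Synchronous coupling [6, Lemma 2] yields only the bound $\sqrt{r_{\rm d}}$. The Bochner criterion recalled in [7, Theorem 1] discards the signs of the interactions, and is not sharp for the dual of a $k$-regular graph with $k\ge3$.

We show that the one-line estimate behind the coupling argument gives the exact rate when it is applied at a single well-chosen point. The proof uses no Hermite polynomials, tensor products, or entropy, and the transition operator is diagonalized explicitly only on linear functions.

The ingredients have earlier sources. The estimate is the standard one for randomized Kaczmarz and coordinate descent iterations [8], [9], [6, Lemma 1]. It is classical that a reversible chain which does not raise degrees has polynomial eigenfunctions; see [2], [10], and see [11] for the passage to leading homogeneous parts in Gaussian autoregressions. The closest recent work in spirit is that of Caputo, Quattropani, and Sau [12], who show that degree two controls all higher degrees in stochastic exchange models. Our contribution is the short maximum argument for the Gaussian sampler, and its consequence for the effective rate.

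That consequence includes a correction. According to [1, Prop. 5], every statistic of the dual vertex variables converges at a faster rate determined by the algebraic connectivity of $G$. We prove this for linear statistics and show that it is false in general. The universal rate (1) is unaffected.

Vectors and matrices are set in bold, $\mathbf u_i$ is the $i$th coordinate vector, and $|\cdot|$ is the Euclidean norm. For a positive definite matrix $\mathbf M$, we write $|\mathbf y|_{\mathbf M}^2=\mathbf y^\intercal\mathbf M\mathbf y$.

Section II recalls the two models. Section III contains the main argument. Section IV deduces (1) and then treats the effective rate. Sections V and VI give open questions and conclusions.

## II. The Model and Its Dual

Orient the edges of $G$ arbitrarily, and let $\mathbf B$ be the $|\mathcal V|\times|\mathcal E|$ incidence matrix. Each column of $\mathbf B$ has one entry $+1$, one entry $-1$, and zeros elsewhere. The Laplacian is $\mathbf L=\mathbf B\mathbf B^\intercal$, and its smallest positive eigenvalue $\lambda_2(\mathbf L)$ is the algebraic connectivity.

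Fix $s,\sigma>0$. The primal model is the centered Gaussian law on $\mathbb R^{|\mathcal V|}$ with precision matrix
$$
\mathbf Q=s^{-2}\mathbf I+\sigma^{-2}\mathbf L .
$$
The dual model, obtained in [1] by Fourier transforming the local factors, is the centered Gaussian vector $\tilde{\mathbf Y}\in\mathbb R^{|\mathcal E|}$ with precision matrix
$$
\mathbf R=\sigma^2\mathbf I+s^2\mathbf B^\intercal\mathbf B .\tag{2}
$$
We take (2) as its definition. The dual vertex variables are $\tilde{\mathbf X}=\mathbf B\tilde{\mathbf Y}$.

## III. Gibbs Sampling

Let $\pi$ be a centered Gaussian law on $\mathbb R^n$ whose precision matrix $\mathbf M$ has all diagonal entries equal to $d$. An *update* picks an index $i$ uniformly and redraws $y_i$ from its conditional law. It sends $\mathbf y$ to
$$
\mathbf T_i\mathbf y+d^{-1/2}\xi\,\mathbf u_i,
\qquad\text{where}\quad
\mathbf T_i\mathbf y=\mathbf y-\frac{(\mathbf M\mathbf y)_i}{d}\,\mathbf u_i\tag{3}
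$$
and $\xi$ is an independent standard normal variable. A *sweep* consists of $n$ independent updates.

Let $P$ be the transition operator of one update, acting on $L^2(\pi)$ with norm $\|\cdot\|$. It is an average of $n$ conditional expectations, so it is self-adjoint and non-negative definite. The rates per sweep of a statistic $f\in L^2(\pi)$ and of the sampler are
$$
r(f)=\limsup_{\ell\to\infty}\|P^{n\ell}f-\pi(f)\|^{1/\ell},
\qquad r=\sup_f r(f).
$$

### A. Convergence Rates

**Proposition 1.** Let $\rho=1-\lambda_{\min}(\mathbf M)/(dn)$. For all $f\in L^2(\pi)$ and all integers $t\ge0$,
$$
\|P^tf-\pi(f)\|\le\rho^t\,\|f-\pi(f)\| ,
$$
with equality for a nonzero linear function. In particular, $r=\rho^n$.

**Proof.** Expanding the square in (3) gives $|\mathbf T_i\mathbf y|_{\mathbf M}^2=|\mathbf y|_{\mathbf M}^2-(\mathbf M\mathbf y)_i^2/d$. Hence $\mathbf T_i$ does not increase $|\cdot|_{\mathbf M}$, and
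$$
\frac1n\sum_i|\mathbf T_i\mathbf y|_{\mathbf M}^2
=|\mathbf y|_{\mathbf M}^2-\frac{|\mathbf M\mathbf y|^2}{dn}
\le\rho\,|\mathbf y|_{\mathbf M}^2 .\tag{4}
$$

By (3), $P$ preserves the finite-dimensional space $\mathcal P_k$ of polynomials of degree at most $k$. Being self-adjoint, it also preserves the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$, and can be diagonalized there. Polynomials are dense in $L^2(\pi)$ (see the Appendix), so we obtain an orthogonal basis of polynomial eigenfunctions. It suffices to show that the largest eigenvalue of a nonconstant basis function is $\rho$.

The basis functions of degree one are linear forms $\mathbf v^\intercal\mathbf y$. On these, $P$ acts through the matrix $\frac1n\sum_i\mathbf T_i=\mathbf I-\mathbf M/(dn)$, whose largest eigenvalue is $\rho$.

Now let $Pf=\theta f$, where $f$ has degree $k\ge2$, and let $h$ be the homogeneous part of $f$ of degree $k$. The noise in (3) affects only terms of lower degree, so
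$$
\theta\,h(\mathbf y)=\frac1n\sum_i h(\mathbf T_i\mathbf y).\tag{5}
$$
Let $\mathbf y_*$ maximize $|h|$ on the ellipsoid $|\mathbf y|_{\mathbf M}=1$, and scale $f$ so that $h(\mathbf y_*)=1$. By homogeneity,
$$
h(\mathbf z)\le|\mathbf z|_{\mathbf M}^k\le|\mathbf z|_{\mathbf M}^2
\qquad\text{whenever }|\mathbf z|_{\mathbf M}\le1.\tag{6}
$$
Combining (5), (6), and (4) gives
$$
\theta=\frac1n\sum_i h(\mathbf T_i\mathbf y_*)
\le\frac1n\sum_i|\mathbf T_i\mathbf y_*|_{\mathbf M}^2\le\rho .
\qquad\blacksquare
$$

The constant diagonal is no restriction. For a general precision matrix $\mathbf M$ with diagonal part $\mathbf D$, the change of variables $\mathbf y\mapsto\mathbf D^{1/2}\mathbf y$ preserves coordinate updates and makes every diagonal entry one. Proposition 1 then gives
$$
r=\big(1-\lambda_{\min}(\mathbf D^{-1}\mathbf M)/n\big)^n,
$$
which is the formula of Amit used in [1].

**Example 1.** In the primal model on a $k$-regular graph, $d=s^{-2}+k\sigma^{-2}$ and $\lambda_{\min}(\mathbf Q)=s^{-2}$. We recover [1, Prop. 1]:
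$$
r_{\rm p}=\Big(1-\frac{\sigma^2}{\sigma^2+ks^2}\,\frac1{|\mathcal V|}\Big)^{|\mathcal V|}.
$$

## IV. Gibbs Sampling in the Dual Domain

From now on, $\mathbf M=\mathbf R$ and $n=|\mathcal E|$.

**Proposition 2 (universal rate).** If $G$ contains a cycle, the dual sampler has the rate $r_{\rm d}$ given in (1). Consequently,
$$
\lim_{|\mathcal E|\to\infty}r_{\rm d}=\exp\Big(-\frac{\sigma^2}{\sigma^2+2s^2}\Big).
$$

**Proof.** Each column of $\mathbf B$ has squared length 2, so every diagonal entry of $\mathbf R$ equals $d=\sigma^2+2s^2$. By (2), $\lambda_{\min}(\mathbf R)\ge\sigma^2$. The signed indicator vector $\mathbf c$ of a cycle satisfies $\mathbf B\mathbf c=\mathbf 0$, so $\mathbf R\mathbf c=\sigma^2\mathbf c$. Proposition 1 therefore applies with $\rho=1-\sigma^2/(dn)$. $\blacksquare$

This completes the proof of the main result. The rest of the section concerns the refinement in [1, Prop. 5].

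### A. The Effective Convergence Rate

Let $1,f_1,f_2,\dots$ be the basis from the proof of Proposition 1, with $Pf_j=\theta_jf_j$. For nonconstant $f$, Parseval's identity gives
$$
r(f)=\sup\{\theta_j^{\,n}:\ j\ge1,\ \pi(ff_j)\ne0\}.\tag{7}
$$
The basis functions of degree one are $\mathbf v^\intercal\mathbf y$ with $\mathbf v$ an eigenvector of $\mathbf R$. Since $\mathbf B^\intercal\mathbf B$ and $\mathbf L$ have the same positive eigenvalues, there are two cases:

- $\mathbf v$ lies in the cycle space $\ker\mathbf B$, and $\mathbf R\mathbf v=\sigma^2\mathbf v$.
- $\mathbf v$ lies in the cut space $\operatorname{range}\mathbf B^\intercal$, and $\mathbf R\mathbf v=(\sigma^2+s^2\lambda)\mathbf v$ for a positive eigenvalue $\lambda$ of $\mathbf L$. Every such $\lambda$ occurs.

**Proposition 3.** The largest rate of a linear statistic of $\tilde{\mathbf X}$ is
$$
r^{\rm eff}_{\rm d}=\Big(1-\frac{\sigma^2+s^2\lambda_2(\mathbf L)}{\sigma^2+2s^2}\,\frac1{|\mathcal E|}\Big)^{|\mathcal E|}.\tag{8}
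$$

**Proof.** These statistics are the forms $\mathbf v^\intercal\mathbf y$ with $\mathbf v$ in the cut space. The largest eigenvalue of $\mathbf I-\mathbf R/(dn)$ on that space is $1-(\sigma^2+s^2\lambda_2(\mathbf L))/(dn)$. Now apply (7). $\blacksquare$

If $|\mathcal E|\to\infty$ and $\lambda_2(\mathbf L)\to\lambda<\infty$, then (8) tends to $\exp\big(-(\sigma^2+s^2\lambda)/(\sigma^2+2s^2)\big)$.

In [1, Prop. 5], the rate (8) is asserted for every statistic of $\tilde{\mathbf X}$, on the grounds that $\mathbf B$ annihilates the cycle space. The average of the matrices $\mathbf T_e$ preserves that space, but the individual matrices need not. For an edge $e$ on a cycle $\mathbf c$,
$$
\mathbf B\mathbf T_e\mathbf c=-\frac{\sigma^2c_e}{d}\,\mathbf B\mathbf u_e\ne\mathbf 0 .
$$
This leakage cancels in the mean of $\tilde{\mathbf X}$ but not in its second moments. The next proposition measures its effect.

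**Proposition 4.** Suppose that $G$ contains a cycle, and let $q(\mathbf y)=|\mathbf B\mathbf y|^2$. The largest rate of a square-integrable statistic of $\tilde{\mathbf X}$ is $\max\{r^{\rm eff}_{\rm d},\,r(q)\}$, and
$$
r_{\rm d}^2\le r(q)<r_{\rm d}.\tag{9}
$$
In particular, $r(q)>r^{\rm eff}_{\rm d}$ whenever $s^2\lambda_2(\mathbf L)\ge\sigma^2$.

**Proof.** The polynomial $q$ is even, so it is orthogonal to all linear forms. Thus $q-\pi(q)$ is a finite combination of basis functions of degree two. Let $\tau$ be the largest eigenvalue that occurs in it, so that $r(q)=\tau^n$.

Fix $\mathbf y$, and run two chains from $\mathbf y$ and from $\mathbf 0$ with the same edges $e_1,e_2,\dots$ and the same noise. Their difference after $t$ updates is $\mathbf z_t=\mathbf T_{e_t}\cdots\mathbf T_{e_1}\mathbf y$. Given the edges, $\mathbf z_t$ is fixed and the second chain has mean zero. Hence
$$
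\mathbb E|\mathbf B\mathbf z_t|^2=P^tq(\mathbf y)-P^tq(\mathbf 0)=O(\tau^t).
$$
By (3) and $|\mathbf B\mathbf u_e|^2=2$, averaging over $e_{t+1}$ gives
$$
\mathbb E|\mathbf B\mathbf z_{t+1}-\mathbf B\mathbf z_t|^2
=\frac{2}{nd^2}\,\mathbb E|\mathbf R\mathbf z_t|^2
\ge\frac{2\sigma^2}{nd^2}\,\mathbb E|\mathbf z_t|_{\mathbf R}^2 .\tag{10}
$$
The left side is at most $2\,\mathbb E|\mathbf B\mathbf z_{t+1}|^2+2\,\mathbb E|\mathbf B\mathbf z_t|^2$. Therefore, for every starting point $\mathbf y$,
$$
\mathbb E|\mathbf z_t|_{\mathbf R}^2=O(\tau^t).\tag{11}
$$

*The largest rate.* Take a basis function of degree at least two, with $\theta$, $h$, and $\mathbf y_*$ as in the proof of Proposition 1, and start from $\mathbf y=\mathbf y_*$. Iterating (5) and applying (6) gives
$$
\theta^t=\mathbb E\,h(\mathbf z_t)\le\mathbb E|\mathbf z_t|_{\mathbf R}^2 .\tag{12}
$$
By (11), $\theta\le\tau$. Next, if $\mathbf B\mathbf v=\mathbf 0$, then
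$$
\operatorname{Cov}(\tilde{\mathbf X},\mathbf v^\intercal\tilde{\mathbf Y})=\mathbf B\mathbf R^{-1}\mathbf v=\sigma^{-2}\mathbf B\mathbf v=\mathbf 0 ,
$$
so these jointly Gaussian variables are independent. The expansion of a statistic of $\tilde{\mathbf X}$ thus contains no linear forms from the cycle space. By (7), its rate is at most $\max\{r^{\rm eff}_{\rm d},\tau^n\}$. Both values are attained, by a linear statistic and by $q$ respectively.

*The lower bound in (9).* Start from a cycle vector $\mathbf y=\mathbf c$. Then $\mathbb E\,\mathbf z_t=\rho^t\mathbf c$, and Jensen's inequality gives $\mathbb E|\mathbf z_t|_{\mathbf R}^2\ge\rho^{2t}|\mathbf c|_{\mathbf R}^2$. By (11), $\tau\ge\rho^2$.

*The upper bound in (9).* Apply (12) to a basis function of degree two with eigenvalue $\tau$, and use (4) twice:
$$
\tau^2\le\mathbb E|\mathbf z_2|_{\mathbf R}^2\le\rho\,\mathbb E|\mathbf z_1|_{\mathbf R}^2\le\rho^2 .
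$$
Here $\rho>0$, and equality in (4) holds only on $\ker\mathbf B$. So $\tau=\rho$ would force $\mathbf B\mathbf z_0=\mathbf B\mathbf z_1=\mathbf 0$ almost surely. This contradicts (10) at $t=0$, because $|\mathbf z_0|_{\mathbf R}=1$.

Finally, suppose that $s^2\lambda_2(\mathbf L)\ge\sigma^2$. The base in (8) is an eigenvalue of $P$, hence non-negative, and it is at most $1-2\sigma^2/(dn)<\rho^2$. Thus $r^{\rm eff}_{\rm d}<r_{\rm d}^2\le r(q)$. $\blacksquare$

Restricting attention to $\tilde{\mathbf X}$ therefore gives a strict improvement over $r_{\rm d}$, as claimed in [1]. In the worst case over statistics, however, it at most doubles the exponent $-\ln r_{\rm d}$. The same limit applies to marginal second moments: since $q=\sum_v\tilde x_v^2$, at least one of the statistics $\tilde x_v^2$ has rate at least $r_{\rm d}^2$.

**Example 2.** Consider the $10\times10$ torus with $s=1$ and $\sigma=0.1$, which is used in the experiments of [1]. Here $|\mathcal E|=200$ and $\lambda_2(\mathbf L)=4\sin^2(\pi/10)$. Formula (8) gives $r^{\rm eff}_{\rm d}\approx0.823$, whereas (9) gives $0.990<r(q)<0.996$. An asymptotic rate does not measure the amplitude of the slowest component, so this does not conflict with the fast initial decay observed in [1].

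## V. Future Work

Two questions are left open here.

- Proposition 4 places $r(q)$ between $r_{\rm d}^2$ and $r_{\rm d}$. Its exact value on tori and on complete graphs would show how much it depends on the topology.
- Bounds on the amplitude of the slow component of $q$ would show for how many sweeps (8) remains a useful guide to variance estimation.

## VI. Conclusion

The universal dual rate follows from the mean-square contraction (4), evaluated where the leading part of an eigenfunction is largest. The same argument proves Amit's formula for any Gaussian target. It also shows that the slowest statistic of the dual vertex variables can be taken to be either linear, with the rate given by the algebraic connectivity, or their squared norm.

## Appendix: Density of Polynomials

We include the standard argument. Let $\mathbf Y\sim\pi$, and let $g\in L^2(\pi)$ be orthogonal to all polynomials. For every $\mathbf w\in\mathbb R^n$, the Cauchy–Schwarz inequality gives $\mathbb E\big[|g(\mathbf Y)|e^{|\mathbf w^\intercal\mathbf Y|}\big]<\infty$. We may therefore integrate the exponential series term by term, which gives $\mathbb E\big[g(\mathbf Y)e^{\mathrm i\mathbf w^\intercal\mathbf Y}\big]=0$. By uniqueness of the Fourier transform, $g=0$ almost everywhere.
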